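# Always-feasible Nash equilibrium computation in strongly monotone resource allocation games over lossy digraphs: exact network conditions and linear rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence to the Nash equilibrium (NE) of a multi-group resource allocation game (RAG), with supply and demand balanced at every iteration, is known for one resource without local constraints on a fixed digraph that is strongly connected overall and within each group. This paper treats $d$ resources, closed convex local constraints, and links that lose packets. The pseudo-gradient is Lipschitz and strongly monotone, the agents have a common clock, and each group knows its constraint sets. Two algorithms are designed that satisfy all constraints in every round and converge linearly in the number of completed network-wide information exchanges. Their network conditions are stated through *audiences*, which are sets of agents certain to learn of an event before a known deadline. On strongly connected digraphs whose links are reliable, lossy with delivery feedback, or lossy without feedback, these conditions are also necessary for every deterministic algorithm. Starting in the interior of the local sets, the problem is solvable if and only if the audiences connect each group. It is solvable for all local sets if and only if every set of at most $d+1$ members of a group lies in one audience, and the rate is then independent of those sets. Between the two conditions, order $1/r$ rounds are necessary in the worst case and sufficient for a fixed small accuracy, where $r$ is the initial feasibility margin.

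*Keywords:* Distributed resource allocation; Directed graph; Hard balance constraint; Nash equilibrium seeking; Packet loss

## 1. Introduction

In distributed resource allocation (DRA), agents divide a fixed budget by exchanging messages with their neighbors. If the iterates are applied online, the budget has to be met in every round. This requirement is called the *hard balance constraint*. It is met, for instance, by the weighted gradient method of Xiao and Boyd (2006).

Local constraints and unreliable links make the requirement harder to meet. On fixed undirected graphs, Wu, Magnússon, and Johansson (2023) preserve local constraints with barrier functions and reach a neighborhood of the optimum. Wu, Zhu, Chen, and Guan (2025) let a feasible state track a virtual iterate and obtain a linear rate for a coupled equality. Doostmohammadian, Khan, Aghasi, and Charalambous (2022) allow packet drops, provided that the weights in use remain balanced. All these works concern a single cooperative group.

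Competing groups lead to the resource allocation game (RAG), studied on balanced digraphs by Deng and Liu (2023) and, with hard balance, on undirected graphs by Zhou, Wen, Lv, Yang, and Chen (2024). The closest result is that of Zhou, Wen, Lv, Yi, Yang, and Johansson (2026, Theorems 1 and 2). They prove linear convergence with hard balance when the digraph is fixed, it and all group subgraphs are strongly connected, and each agent knows its out-neighbors in its group. They leave the preservation of local convex constraints as an open problem.

This paper solves that problem, with the constraint sets shared within each group, and determines what hard balance requires of a lossy network. The difficulty is that one allocation can rise only if another falls in the same round. Simultaneous action is impossible over purely unreliable channels (Halpern & Moses, 1990). Ben-Zvi and Moses (2014) show that a simultaneous response by prescribed agents needs a "broom", that is, an event with delivery guarantees to all of them. The hubs and audiences used below adapt this idea. In a RAG, however, the agents that move together are not prescribed, and the question is which families of audiences suffice.

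The contributions, all for Lipschitz and strongly monotone games, are the following.

(i) Under a spanning condition on the audiences, and from a relative interior starting point, an algorithm preserves all constraints and converges linearly to the exact NE, even if the NE is on the boundary (Theorem 1).

(ii) If every set of at most $d+1$ members of a group lies in an audience, a second algorithm works from any feasible point, at a rate independent of the constraint sets (Theorem 2). On any fixed strongly connected digraph with $n$ agents and diameter $D$, it needs $n+O(D\kappa\log(1/\varepsilon))$ rounds, where $\kappa$ is the condition number (Corollary 1).

(iii) In a model with three types of links, both conditions are necessary for all deterministic algorithms, and the dependence on the feasibility margin in (i) has the right order (Theorem 3).

Section 2 formulates the problem. Sections 3 and 4 present the two algorithms, and Section 5 the converse. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

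**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, $\mathrm{col}(\cdot)$ stacks vectors, and $\Pi_\Omega$ is the projection onto $\Omega$. The relative interior of $\Omega$ is $\mathrm{ri}\,\Omega$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. A positive quantity divided by zero is $+\infty$.

## 2. Problem statement

The agent set $\mathcal V$, with $n=|\mathcal V|\ge2$, is partitioned into groups $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$.

### 2.1. Communication topology and audiences

The links form a digraph $\mathcal G=(\mathcal V,\mathcal E)$, and the agents have a common clock. In round $k$, which runs from time $k$ to time $k+1$, every agent broadcasts a message bearing its label. The message is delivered on the links of a set $\mathcal E(k)\subseteq\mathcal E$. On a known, possibly empty set $\mathcal E^{\rm m}$ of *monitored* links, the sender learns at time $k+1$ whether delivery took place. The other links give no feedback.

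Write $u\leadsto v$ in $[k,k')$ if there are agents $u=u_k,u_{k+1},\dots,u_{k'}=v$ such that, for each $l$, either $u_l=u_{l+1}$ or $(u_l,u_{l+1})\in\mathcal E(l)$.

Progress is counted in *epochs*. Set $K_0=0$. Let $K_{m+1}$ be the least $k>K_m$ for which some $k'\in[K_m,k]$ has two properties: every monitored link delivers in a round of $[K_m,k')$, and $u\leadsto v$ in $[k',k)$ for all $u,v$. Put $\nu(k)=\max\{m:K_m\le k\}$, with $\nu(k)=0$ for $k<0$.

**Assumption 1.** (a) There are a known integer $\tau\ge1$ and known sets $A(v)\ni v$ such that $v\leadsto u$ in $[k,k+\tau)$ for all $v\in\mathcal V$, $u\in A(v)$ and $k\ge0$. (b) Every $K_m$ is finite.

The *hubs* are the elements of $\mathcal C=\mathcal V\cup\mathcal E^{\rm m}$. The *audience* of an agent $v$ is $A(v)$, and that of a monitored link $e=(u,v)$ is $A(e)=A(u)\cup A(v)$.

No bound on the epoch lengths has to be known. If they are at most $T$, then $\nu(k)\ge\lfloor k/T\rfloor$. If $\mathcal G$ is strongly connected, any $n$ consecutive loss-free rounds complete an epoch. Hence $\liminf_k\nu(k)/k>0$ almost surely when the links of such a graph deliver independently with fixed positive probabilities. In both cases a bound that is geometric in $\nu(k)$ is geometric in $k$.

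### 2.2. RAG

Agent $v$ has a state $x_v\in\mathbb R^d$, a local set $X_v\subseteq\mathbb R^d$, initial resources $x_v(0)=R_v$ and a private objective $f_v$. Let $\boldsymbol x_i=\mathrm{col}(x_v)_{v\in\mathcal V_i}$ and $\boldsymbol x=\mathrm{col}(\boldsymbol x_1,\dots,\boldsymbol x_N)$. Group $i$ solves

$$
\min_{\boldsymbol x_i\in\Omega_i}f_i(\boldsymbol x)=\sum_{v\in\mathcal V_i}f_v(\boldsymbol x),\qquad
\Omega_i=\Big\{\boldsymbol x_i\in\prod_{v\in\mathcal V_i}X_v:\ \sum_{v\in\mathcal V_i}x_v=\sum_{v\in\mathcal V_i}R_v\Big\}.\tag{1}
$$

An NE is a point of $\Omega=\prod_i\Omega_i$ at which each group solves (1) given the states of the others. The pseudo-gradient is $\mathbf P=\mathrm{col}(\partial f_i/\partial\boldsymbol x_i)_{i=1}^N$.

**Assumption 2.** Each $X_v$ is closed and convex and contains $R_v$. For $v\in\mathcal V_i$ and feasible states of the other groups, $f_v$ is continuously differentiable in $\boldsymbol x_i$ on an open set containing $\Omega_i$.

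**Assumption 3.** On $\Omega$, the map $\mathbf P$ is $L$-Lipschitz and $\mu$-strongly monotone, with known constants $0<\mu\le L$.

Monotonicity makes $f_i$ convex in $\boldsymbol x_i$ on $\Omega_i$. The NEs are therefore the points $\boldsymbol x^*\in\Omega$ satisfying

$$
\langle\mathbf P(\boldsymbol x^*),\boldsymbol x-\boldsymbol x^*\rangle\ge0\quad\forall\boldsymbol x\in\Omega.\tag{2}
$$

For a continuous, strongly monotone map on a nonempty closed convex set, (2) has exactly one solution (Facchinei & Pang, 2003, Theorem 2.3.3). Throughout,

$$
\kappa=L/\mu,\qquad\alpha=1/(16\kappa),\qquad M=\|\boldsymbol x(0)-\boldsymbol x^*\|.
$$

The games of Zhou et al. (2026) satisfy Assumptions 2 and 3 with $d=1$ and $X_v=\mathbb R$.

### 2.3. Design objective and network conditions

The objective is to obtain $\boldsymbol x(k)\to\boldsymbol x^*$ with $\boldsymbol x(k)\in\Omega$ for every $k$.

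Let $\mathcal T_i=\mathrm{span}(\Omega_i-\Omega_i)$. Let $\mathcal T_{i,c}$ be the subspace of $\mathcal T_i$ whose vectors have zero blocks outside $A(c)$. Two conditions will be used.

- **Spanning condition (S).** $\mathcal T_i=\sum_{c\in\mathcal C}\mathcal T_{i,c}$ for every $i$.
- **Covering condition (C).** Every set of at most $d+1$ agents of one group is contained in some audience.

The *audience graph* of group $i$ is the undirected graph on $\mathcal V_i$ in which two agents are adjacent when some audience contains both.

Under (S), choose linear maps $\Phi_{i,c}:\mathcal T_i\to\mathcal T_{i,c}$ that sum to the identity, for example by splitting each vector of a basis. Choose $\Gamma_i\ge1$ such that $\|\sum_{c\in\mathcal C'}\Phi_{i,c}\|\le\Gamma_i$ for all $\mathcal C'\subseteq\mathcal C$.

If $\boldsymbol x(0)\in\mathrm{ri}\,\Omega$, choose a *margin* $r_i\in(0,\infty]$ such that $\boldsymbol x_i(0)+\boldsymbol u\in\Omega_i$ for all $\boldsymbol u\in\mathcal T_i$ with $\|\boldsymbol u\|\le r_i$. Without local constraints one can take $r_i=\infty$.

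**Lemma 1.** *Suppose that $R_v+r\mathbb B\subseteq X_v$ for all $v$ and some $r>0$. Then $\boldsymbol x(0)\in\mathrm{ri}\,\Omega$ and $r_i=r$ is a margin. Moreover, (S) holds if and only if all audience graphs are connected, and in that case one can take $\Gamma_i=n_i$.*

The proof is in Appendix A.

## 3. DRA algorithm under the spanning condition

### 3.1. Algorithm design

The agents compute a feasible plan $\boldsymbol y[t]$ in stages $t=0,1,\dots$, and realize it through balanced *pieces*, each confined to one audience. Square brackets denote stages and parentheses denote time.

*Information exchange.* As in the synchronizers of Awerbuch (1985), the agents pass through phases $m=0,1,\dots$, starting in phase 0 at time 0. They circulate *records*, labeled by hub and phase.

- On entering phase $2t$, agent $v$ creates a record containing $y_v[t]$. Here $y_v[0]=R_v$, and the phase-0 record also contains $X_v$ and $A(v)$.
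- On entering phase $2t+1$, agent $v\in\mathcal V_i$ creates a record containing $\frac{\partial f_v}{\partial\boldsymbol x_i}(\boldsymbol y[t])$ and a *stamp* $\sigma_v[t]$ equal to the current time.
- A monitored link $e=(u,v)$ has a record of phase $2t+1$ containing the stamp $\sigma_e[t]=k+1$. Here $k$ is the first round in which $e$ delivers a message sent by $u$ in phase $2t+1$. Both endpoints observe this event and create the record at time $k+1$.

An agent enters phase $m+1$ as soon as it knows all records of phase $m$. The members of group $i$ determine $\Omega_i$, $\Phi_{i,c}$, $\Gamma_i$ and $r_i$ from the phase-0 records by a common deterministic rule.

*Planning.* The gradient records of group $i$ sum to $\boldsymbol g_i[t]=\frac{\partial f_i}{\partial\boldsymbol x_i}(\boldsymbol y[t])$. With $\boldsymbol g_i[-1]=\boldsymbol g_i[0]$, each member performs the forward-reflected-backward step of Malitsky and Tam (2020):

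$$
\boldsymbol y_i[t+1]=\Pi_{\Omega_i}\Big(\boldsymbol y_i[t]-\frac{2\boldsymbol g_i[t]-\boldsymbol g_i[t-1]}{4L}\Big).\tag{3}
$$

*Splitting.* Starting from $\boldsymbol w_i[0]=\boldsymbol x_i(0)$ and $\theta_i[0]=1$, each member computes, for $t\ge1$,

$$
\begin{aligned}
s_i[t]&=\min\Big\{\alpha,\ \frac{r_i\,\theta_i[t-1]}{\Gamma_i\|\boldsymbol y_i[t]-\boldsymbol w_i[t-1]\|}\Big\},\\
\boldsymbol w_i[t]&=(1-s_i[t])\,\boldsymbol w_i[t-1]+s_i[t]\,\boldsymbol y_i[t],\\
\theta_i[t]&=(1-s_i[t])\,\theta_i[t-1],\\
\boldsymbol p_{i,c}[t]&=\Phi_{i,c}\big(\boldsymbol w_i[t]-\boldsymbol w_i[t-1]\big),\qquad c\in\mathcal C.
\end{aligned}\tag{4}
$$

*Execution.* Each piece is applied exactly $\tau$ rounds after the stamp of its hub:

$$
\boldsymbol x_i(k)=\boldsymbol x_i(0)+\sum_{t\ge1}\ \sum_{c:\ \sigma_c[t]+\tau\le k}\boldsymbol p_{i,c}[t].\tag{5}
$$

---

**Algorithm 1.** For agent $v\in\mathcal V_i$.

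**Input:** the labels of the hubs, $\tau$, $L$, $\mu$.

**Initialize:** set $x_v(0)=R_v$ and create the phase-0 record.

**For** $k=0,1,\dots$:

1. Broadcast the current phase $m$ and all known records of phases at least $m-1$. Receive messages and create any link records that are due.
2. While all records of the current phase are known, enter the next phase and create its record. Compute (4) on entering phase $2t+1$ with $t\ge1$, and (3) on entering phase $2t+2$.
3. Obtain $x_v(k+1)$ by adding to $x_v(k)$ block $v$ of every piece $\boldsymbol p_{i,c}[t]$ with $\sigma_c[t]+\tau=k+1$.

---

**Remark 1.** Each column of the out-Laplacian used by Zhou et al. (2026) is a zero-sum vector supported on an agent and its out-neighbors. The pieces in (5) generalize these columns. Since different hubs act at different times, every partial sum of the pieces must be feasible. The recursion (4) ensures this by retaining a margin $r_i\theta_i[t]$, which shrinks geometrically but remains proportional to a bound on the error.

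### 3.2. Convergence analysis

The next two lemmas are proved in Appendix B.

**Lemma 2.** *Let Assumption 1 hold and $\boldsymbol w_i[0]=\boldsymbol x_i(0)$. Suppose that $\boldsymbol p_{i,c}[t]$ is determined by the records of phases at most $2t$, vanishes outside $A(c)$, and satisfies $\sum_c\boldsymbol p_{i,c}[t]=\boldsymbol w_i[t]-\boldsymbol w_i[t-1]$. Then each agent can evaluate its block of (5) at time $k$. Moreover, for each $k$ there are $t\ge1$ and $\mathcal C'\subseteq\mathcal C$ such that*

$$
2t+1\ge\nu(k-\tau),\qquad\boldsymbol x_i(k)=\boldsymbol w_i[t-1]+\sum_{c\in\mathcal C'}\boldsymbol p_{i,c}[t]\quad\forall i.\tag{6}
$$

**Lemma 3.** *Under Assumptions 2 and 3, the iteration (3) satisfies $\|\boldsymbol y[t]-\boldsymbol x^*\|\le2M(1-\alpha)^{2t}$.*

Linear convergence of (3) is due to Malitsky and Tam (2020). Lemma 3 only fixes the constants needed here.

**Theorem 1.** *Let Assumptions 1–3 and (S) hold, and let $\boldsymbol x(0)\in\mathrm{ri}\,\Omega$. Under Algorithm 1, $\boldsymbol x(k)\in\Omega$ for all $k$, and*

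$$
\|\boldsymbol x_i(k)-\boldsymbol x_i^*\|\le(4+\Gamma_i)\,M\,(1-\underline s_i)^{\nu(k-\tau)/2},\qquad
\underline s_i=\min\Big\{\frac1{16\kappa},\ \frac{r_i}{5\Gamma_iM}\Big\}.\tag{7}
$$

The proof is in Appendix C.

**Remark 2.** In the setting of Zhou et al. (2026), let $A(v)$ consist of $v$ and its out-neighbors in its group, with $\tau=1$. Then $r_i=\infty$, and Lemma 1 gives (S) with $\Gamma_i=n_i$. Theorem 1 thus yields linear convergence with hard balance under their hypotheses. The same conclusion holds if each group has only a weakly connected spanning set of loss-free links, while the other links drop packets arbitrarily subject to bounded epoch lengths.

## 4. Margin-free DRA algorithm under the covering condition

Algorithm 1 needs a margin and slows down when the margin is small. Under (C), neither restriction is needed.

### 4.1. Algorithm design

The second algorithm uses a block version of the conformal decomposition of Rockafellar (1969), which Necoara and Patrascu (2014) apply to coordinate descent.

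**Lemma 4.** *Let (C) hold, and let $\Delta_v\in\mathbb R^d$, $v\in\mathcal V_i$, sum to zero. There are numbers $\lambda_{c,v}\ge0$, equal to zero for $v\notin A(c)$, such that $\sum_c\lambda_{c,v}=1$ for every $v$ and $\sum_v\lambda_{c,v}\Delta_v=0$ for every $c$.*

---

**Algorithm 2.** Run Algorithm 1 with (4) replaced as follows. Apply Lemma 4 to $\Delta_v=y_v[t]-y_v[t-1]$ by a common deterministic rule, and set

$$
\boldsymbol w_i[t]=\boldsymbol y_i[t],\qquad\boldsymbol p_{i,c}[t]=\mathrm{col}(\lambda_{c,v}\Delta_v)_{v\in\mathcal V_i}.\tag{8}
$$

---

### 4.2. Convergence analysis

**Theorem 2.** *Let Assumptions 1–3 and (C) hold. Under Algorithm 2, $\boldsymbol x(k)\in\Omega$ for all $k$, and*

$$
\|\boldsymbol x(k)-\boldsymbol x^*\|\le4M\Big(1-\frac1{16\kappa}\Big)^{\nu(k-\tau)}.\tag{9}
$$

Lemma 4 and Theorem 2 are proved in Appendix D. No constraint qualification is required.

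**Corollary 1.** *Let Assumptions 2 and 3 hold. Suppose that $\mathcal G$ is strongly connected with diameter $D$ and that no packet is lost. Run Algorithm 2 with $\mathcal E^{\rm m}=\emptyset$, $A(v)=\mathcal V$ and $\tau=n-1$. Then $\boldsymbol x(k)\in\Omega$ for all $k$, and for $\varepsilon\in(0,1)$,*

$$
\|\boldsymbol x(k)-\boldsymbol x^*\|\le\varepsilon M\quad\text{whenever}\quad k\ge n-1+D\lceil16\kappa\ln(4/\varepsilon)\rceil.
$$

This follows from (9), since (C) holds and $K_m=mD$. The group subgraphs may be disconnected, and no agent has to know its out-neighbors.

**Remark 3.** These guarantees have a cost. Each agent projects onto $\Omega_i$, and local sets and gradient values are relayed through the network. A message contains records of at most three phases. Apart from the phase-0 data, this amounts to $O(d\sum_in_i^2+|\mathcal E^{\rm m}|)$ numbers, compared with $O(n)$ in the reduced-order algorithm of Zhou et al. (2026).

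## 5. Necessity of the network conditions

In the *link model*, $\mathcal G$ is strongly connected and every link has one of three known types.

- A *reliable* link always delivers.
- A *monitored* link may fail, with the feedback described in Section 2.1.
- A *silent* link may fail without feedback.

Let $A(v)$ consist of $v$ and all agents reachable from $v$ along reliable links. A sequence $\mathcal E(k)$ is *admissible* if each term contains all reliable links and all epochs are finite. Assumption 1 then holds with $\tau=n-1$.

An *algorithm* is any deterministic rule of the following kind. The initial memory of agent $v$ may depend on $f_v$, the network, $L$, $\mu$, and all the *constraint data* $(X_u,R_u)_{u\in\mathcal V}$. The agent's messages and $x_v(k)$ are functions of its memory at time $k$. Its next memory is a function of the current memory, the messages received and the delivery feedback. Memory, computation and message size are unrestricted.

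An algorithm *solves* the constraint data if $\boldsymbol x(k)\in\Omega$ for all $k$ and $\boldsymbol x(k)\to\boldsymbol x^*$, for all admissible sequences and all objectives satisfying Assumptions 2 and 3.

**Theorem 3.** *Consider the link model, with $d$, $L$ and $\mu$ fixed.*

*(i) Constraint data with $\boldsymbol x(0)\in\mathrm{ri}\,\Omega$ can be solved if and only if (S) holds. In particular, if every $R_v$ is interior to $X_v$, they can be solved if and only if all audience graphs are connected.*

*(ii) All constraint data satisfying Assumption 2 can be solved if and only if (C) holds.*

*(iii) Suppose that all audience graphs are connected but (C) fails. There are constants $c_1,c_2,r_0>0$ and, for each $r\in(0,r_0]$, constraint data with $R_v+r\mathbb B\subseteq X_v$, bounded uniformly in $r$, with the following property. For any algorithm solving these data and any $k\le c_2/r$, one of two quadratic games has $\|\boldsymbol x(k)-\boldsymbol x^*\|\ge c_1$ in the loss-free run. In loss-free runs on these data, Algorithm 1 reaches any fixed accuracy in $O(1/r)$ rounds.*

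The proof is in Appendix E.

**Remark 4.** Condition (S) has the form of the reachability condition of Wu et al. (2023), with audiences in place of neighborhoods. They show that their condition is necessary for a class of neighborhood updates, whereas Theorem 3 covers all deterministic algorithms. Its proof uses a chain of indistinguishable runs, as in the coordinated attack problem (Halpern & Moses, 1990). Part (iii) is related to the quantitative version of that problem by Varghese and Lynch (1996).

## 6. Examples

**Example 1.** Take one group $\{1,2,3\}$ on the complete digraph, with all links silent except those listed.

| Other links | Maximal audiences | Consequence of Theorem 3 |
|---|---|---|
| $(1,2)$ reliable | $\{1,2\},\{3\}$ | Unsolvable even without local constraints |
| $(1,2),(3,2)$ reliable | $\{1,2\},\{2,3\}$ | Solvable from an interior start, with worst-case time of order $1/r$ |
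| All links monitored | All pairs | (C) holds for $d=1$ and fails for $d\ge2$ |
| $(1,2),(2,3)$ reliable | $\{1,2,3\}$ | (C) holds for every $d$ |

**Example 2.** The guarantee also improves on fixed digraphs. Take one group with agents $u_0,\dots,u_m,v_0,\dots,v_m$, and write $u_{m+1}=v_0$ and $v_{m+1}=u_0$. The links are $(u_h,u_{h+1})$ for $0\le h\le m$, $(u_h,u_0)$ for $1\le h\le m$, and the same with $v$ in place of $u$.

Define $g(u_0)=1$, $g(u_h)=1-2^{h-m}$ for $1\le h\le m$, and $g(v_h)=-g(u_h)$. Then $g\perp\mathbf 1$ and $\|g\|^2\ge2$. For the out-Laplacian $\mathcal L$, the entry of $\mathcal L^{\rm T}g$ at $u$ is $\sum_{(u,v)\in\mathcal E}(g(u)-g(v))$. It equals $\pm2^{1-m}$ at $u_0$ and $v_0$, and zero elsewhere. Hence $\lambda_2(\mathcal L^{\rm T}\mathcal L)=\lambda_2(\mathcal L\mathcal L^{\rm T})\le4^{1-m}$, where $\lambda_2$ is the second smallest eigenvalue.

The proof of Theorem 1 of Zhou et al. (2026) certifies a contraction factor $1-\epsilon$, and their step-size bound implies $\epsilon\le\lambda_2(\mathcal L^{\rm T}\mathcal L)/4\le4^{-m}$. The certified time constant is thus exponential in $n=2m+2$. Corollary 1 gives $O(n\kappa\log(1/\varepsilon))$ rounds.

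## 7. Conclusion

For Lipschitz, strongly monotone RAGs, two algorithms were shown to converge linearly over lossy digraphs while preserving hard balance and local convex constraints. In the link model their network conditions are exact: connected audiences for interior starting points, and audiences covering any $d+1$ members of a group for arbitrary local sets. It remains open whether the same guarantees are possible with messages of size $O(nd)$, and what the exact conditions are when link failures are constrained jointly.

## Appendix A. Proof of Lemma 1

Adding a zero-sum vector of norm at most $r$ to $\boldsymbol x_i(0)$ gives a point of $\Omega_i$. Hence $\mathcal T_i=\{\boldsymbol u:\sum_vu_v=0\}$, and the first two claims follow.

Suppose that an audience graph has a component $U\ne\mathcal V_i$. Each vector of $\mathcal T_{i,c}$ is supported in $U$ or in its complement, so its blocks sum to zero over $U$. Not all vectors of $\mathcal T_i$ have this property, so (S) fails.

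Suppose that the audience graph is connected. Choose a rooted spanning tree, and assign each edge to a hub whose audience contains both its ends. For $\boldsymbol u\in\mathcal T_i$ and a non-root $v$, let $\varphi_v$ be the sum of the blocks of $\boldsymbol u$ over the subtree of $v$. Associate with the edge from $v$ to its parent the vector equal to $\varphi_v$ at $v$ and $-\varphi_v$ at the parent. These vectors sum to $\boldsymbol u$. Let $\Phi_{i,c}\boldsymbol u$ be the sum of those assigned to $c$. This proves (S).

At an agent $v$, each incident edge contributes minus the sum of $\boldsymbol u$ over a different component of the tree with $v$ deleted. Every block of a partial sum therefore has norm at most $\sum_l\|u_l\|\le\sqrt{n_i}\|\boldsymbol u\|$. Thus $\Gamma_i=n_i$ is valid. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** An agent *knows* a record once it has created or received it.

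*Dissemination.* Suppose that $u$ is in phase $m$ at time $k$ and $(u,v)\in\mathcal E(k)$. The message contains all records of phases at least $m-1$ known to $u$. If $m\ge2$, then $u$ knows every agent's record of phase $m-1$, so every agent already knows all records of phases at most $m-2$. Hence $v$ knows at time $k+1$ every record that $u$ knew at time $k$. By induction,

$$
u\leadsto v\text{ in }[k,k')\ \Longrightarrow\ v\text{ knows at time }k'\text{ every record known to }u\text{ at time }k.\tag{B.1}
$$

*Progress.* We show that every agent is in phase at least $m$ at time $K_m$. This holds for $m=0$. If it holds for $m$, all agent records of phase $m$ exist at time $K_m$. If $m$ is odd and the record of a monitored link is missing, its sender stays in phase $m$ until the next delivery on that link, which creates the record. So all records of phase $m$ exist at the time $k'$ in the definition of $K_{m+1}$. By (B.1), all agents know them at time $K_{m+1}$, which completes the induction. In particular,

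$$
\sigma_c[t]\le K_{2t+2}\quad\text{for all }c,t.\tag{B.2}
$$

An agent enters phase $m+1$ at least one round after another agent enters phase $m$. Hence no phase exceeds $k$ at time $k$, and the sum (5) is finite.

*Implementation.* Let block $v$ of $\boldsymbol p_{i,c}[t]$ be nonzero, so that $v\in A(c)$. If $c$ is an agent, it knows its stamp and all records of phases at most $2t$ at time $\sigma_c[t]$. If $c$ is a link, both endpoints do, the receiver by (B.1). By Assumption 1(a) and (B.1), $v$ knows these records at time $\sigma_c[t]+\tau$. By then it has entered phase $2t+1$ and computed the piece, and it knows that the piece is due.

*Ordering.* Let $t\ge1$ be the least stage for which $\sigma_c[t]+\tau>k$ for some $c$. No stamp of a later stage can be created before all records of phase $2t+1$ exist. At time $k$, therefore, all pieces of earlier stages and none of later stages have been applied. This gives the identity in (6). By (B.2), $K_{2t+2}>k-\tau$, so $\nu(k-\tau)\le2t+1$. ∎

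**Proof of Lemma 3.** Put $\gamma=1/(4L)$ and $\boldsymbol y[-1]=\boldsymbol y[0]$, and define

$$
\boldsymbol e_t=\boldsymbol y[t]-\boldsymbol x^*,\qquad\delta_t=\|\boldsymbol y[t]-\boldsymbol y[t-1]\|,\qquad\boldsymbol D_t=\mathbf P(\boldsymbol y[t])-\mathbf P(\boldsymbol y[t-1]).
$$

The projection inequality for (3), tested at $\boldsymbol x^*$, gives

$$
\|\boldsymbol e_{t+1}\|^2+\delta_{t+1}^2\le\|\boldsymbol e_t\|^2-2\gamma\langle\mathbf P(\boldsymbol y[t+1])-\boldsymbol D_{t+1}+\boldsymbol D_t,\ \boldsymbol e_{t+1}\rangle.
$$

By (2) and Assumption 3,

$$
\langle\mathbf P(\boldsymbol y[t+1]),\boldsymbol e_{t+1}\rangle\ge\mu\|\boldsymbol e_{t+1}\|^2,\qquad
2\gamma|\langle\boldsymbol D_t,\boldsymbol e_{t+1}-\boldsymbol e_t\rangle|\le\tfrac14(\delta_t^2+\delta_{t+1}^2).
$$

Hence $V_t=\|\boldsymbol e_t\|^2-2\gamma\langle\boldsymbol D_t,\boldsymbol e_t\rangle+\frac14\delta_t^2$ satisfies

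$$
V_{t+1}+\tfrac1{2\kappa}\|\boldsymbol e_{t+1}\|^2+\tfrac12\delta_{t+1}^2\le V_t.
$$

Since $2\gamma|\langle\boldsymbol D_t,\boldsymbol e_t\rangle|\le\frac14(\delta_t^2+\|\boldsymbol e_t\|^2)$, we also have

$$
\tfrac34\|\boldsymbol e_t\|^2\le V_t\le\tfrac54\|\boldsymbol e_t\|^2+\tfrac12\delta_t^2.
$$

It follows that $(1+\frac2{5\kappa})V_{t+1}\le V_t$. For $\kappa\ge1$,

$$
\big(1+\tfrac2{5\kappa}\big)^{-1}\le1-\tfrac2{7\kappa}\le1-4\alpha\le(1-\alpha)^4.
$$

As $V_0=M^2$, this yields $\|\boldsymbol e_t\|^2\le\frac43M^2(1-\alpha)^{4t}$. ∎

## Appendix C. Proof of Theorem 1

Fix $i$, and omit it from $s$, $\theta$, $\boldsymbol w$, $r$ and $\Gamma$.

*Feasibility.* We claim that

$$
\boldsymbol w[t]+\boldsymbol u\in\Omega_i\quad\text{for all }\boldsymbol u\in\mathcal T_i\text{ with }\|\boldsymbol u\|\le r\theta[t].\tag{C.1}
$$

For $t=0$ this is the definition of $r$. The induction step follows from $\boldsymbol y_i[t]\in\Omega_i$, convexity, and

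$$
\boldsymbol w[t]+\boldsymbol u=(1-s[t])\Big(\boldsymbol w[t-1]+\frac{\boldsymbol u}{1-s[t]}\Big)+s[t]\,\boldsymbol y_i[t].
$$

In particular $\boldsymbol w[t]-\boldsymbol w[t-1]\in\mathcal T_i$, so the pieces are well defined and Lemma 2 applies. For any $\mathcal C'\subseteq\mathcal C$, (4) gives

$$
\Big\|\sum_{c\in\mathcal C'}\boldsymbol p_{i,c}[t]\Big\|\le\Gamma s[t]\,\|\boldsymbol y_i[t]-\boldsymbol w[t-1]\|\le r\theta[t-1].\tag{C.2}
$$

Now (6), (C.1) and (C.2) imply $\boldsymbol x_i(k)\in\Omega_i$.

*Rate.* Let $E_t=\|\boldsymbol w[t]-\boldsymbol x_i^*\|$. Since $s[t]\le\alpha$, we have $\theta[t]\ge(1-\alpha)^t$. By (4) and Lemma 3,

$$
\frac{E_t}{\theta[t]}\le\frac{E_{t-1}}{\theta[t-1]}+\frac{s[t]\,\|\boldsymbol y_i[t]-\boldsymbol x_i^*\|}{\theta[t]}\le\frac{E_{t-1}}{\theta[t-1]}+2M\alpha(1-\alpha)^t.
$$

Summing and using $E_0\le M$ gives $E_t\le3M\theta[t]$. Consequently,

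$$
\|\boldsymbol y_i[t]-\boldsymbol w[t-1]\|\le2M(1-\alpha)^{2t}+3M\theta[t-1]\le5M\theta[t-1].\tag{C.3}
$$

Inserting (C.3) in (4) shows that $s[t]\ge\underline s_i$, so $\theta[t]\le(1-\underline s_i)^t$. With $t$ as in (6), the first inequality of (C.2) and (C.3) give

$$
\|\boldsymbol x_i(k)-\boldsymbol x_i^*\|\le(3+5\alpha\Gamma)\,M\,(1-\underline s_i)^{t-1}.
$$

Finally, $t-1\ge(\nu(k-\tau)-3)/2$ and $\underline s_i\le\alpha\le1/16$. Since $(3+5\Gamma/16)(16/15)^{3/2}\le4+\Gamma$, the bound (7) follows. ∎

## Appendix D. Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Start with $\lambda_{c,v}=0$ and residual weights $\omega_v=1$, so that $\sum_v\omega_v\Delta_v=0$. While $\omega\ne0$, the origin lies in the convex hull of $\{\Delta_v:\omega_v>0\}$. By Carathéodory's theorem, there is a nonzero $\omega'\ge0$ with $\sum_v\omega'_v\Delta_v=0$, supported on at most $d+1$ of these agents.

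Scale $\omega'$ so that $\omega'\le\omega$, with equality at some agent of its support. By (C), this support lies in some $A(c)$. Add $\omega'$ to $(\lambda_{c,v})_v$ and subtract it from $\omega$. The residual stays nonnegative, still satisfies $\sum_v\omega_v\Delta_v=0$, and has smaller support. After at most $n_i$ steps it is zero. ∎

**Proof of Theorem 2.** The pieces (8) satisfy the hypotheses of Lemma 2. By (6),

$$
x_v(k)=(1-\beta_v)\,y_v[t-1]+\beta_v\,y_v[t],\qquad\beta_v=\sum_{c\in\mathcal C'}\lambda_{c,v}\in[0,1].
$$

Hence $x_v(k)\in X_v$. The blocks of each piece sum to zero, so $\boldsymbol x(k)\in\Omega$. Convexity of the squared norm, applied to each block, and Lemma 3 give

$$
\|\boldsymbol x(k)-\boldsymbol x^*\|^2\le\|\boldsymbol y[t-1]-\boldsymbol x^*\|^2+\|\boldsymbol y[t]-\boldsymbol x^*\|^2\le8M^2(1-\alpha)^{4t-4}.
$$

Since $2t-2\ge\nu(k-\tau)-3$ and $\sqrt8\,(16/15)^3<4$, the bound (9) follows. ∎

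## Appendix E. Proof of Theorem 3

For $\boldsymbol\beta=\mathrm{col}(\beta_v)\in\mathbb R^{nd}$, *game $\boldsymbol\beta$* has the objectives $f_v=\frac\mu2\|x_v-\beta_v\|^2$. It satisfies Assumptions 2 and 3, and its NE is $\boldsymbol\beta$ whenever $\boldsymbol\beta$ is feasible.

**Lemma 5.** *In the link model, suppose that (S) fails for group $i$. There are $\boldsymbol b,\boldsymbol b'\in\Omega$ and $c_0,H>0$ with the following property. Fix an algorithm, a time $k$ and $\rho\ge0$. Suppose that $\mathrm{dist}(\boldsymbol x_i(k),\Omega_i)\le\rho$ for all admissible sequences and all games $\boldsymbol\beta$ with $\beta_v\in\{b_v,b_v'\}$. Then the states $\boldsymbol x(k)$ and $\boldsymbol x'(k)$ in the loss-free runs of games $\boldsymbol b$ and $\boldsymbol b'$ satisfy*

$$
\max\{\|\boldsymbol x(k)-\boldsymbol b\|,\ \|\boldsymbol x'(k)-\boldsymbol b'\|\}\ge c_0-H(n+2k|\mathcal E|)\rho.\tag{E.1}
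$$

**Proof.** Choose a unit vector $\boldsymbol h\in\mathcal T_i$ orthogonal to every $\mathcal T_{i,c}$. Since $\Omega_i-\Omega_i$ spans $\mathcal T_i$, there are $\boldsymbol b,\boldsymbol b'\in\Omega$ with $2c_0:=\langle\boldsymbol h,\boldsymbol b_i-\boldsymbol b_i'\rangle>0$.

Let $F_c\subseteq\mathbb R^{n_id}$ be the space of vectors vanishing outside $A(c)$. Then $\boldsymbol h\in(\mathcal T_i\cap F_c)^\perp=\mathcal T_i^\perp+F_c^\perp$. Pick $\boldsymbol h_c\in\mathcal T_i^\perp$ with $\boldsymbol h-\boldsymbol h_c\in F_c^\perp$, and set $H=1+\max_c\|\boldsymbol h_c\|$. If $\boldsymbol z$ and $\boldsymbol z'$ are within distance $\rho$ of $\Omega_i$ and $\boldsymbol z-\boldsymbol z'\in F_c$, then

$$
|\langle\boldsymbol h,\boldsymbol z-\boldsymbol z'\rangle|=|\langle\boldsymbol h_c,\boldsymbol z-\boldsymbol z'\rangle|\le2H\rho,\tag{E.2}
$$

because $\langle\boldsymbol h_c,\cdot\rangle$ is constant on $\Omega_i$.

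List the $k|\mathcal E|$ pairs $(l,e)$, with $0\le l<k$ and $e\in\mathcal E$, in order of nondecreasing $l$. Let $\mathsf R(\boldsymbol\beta,m)$ be the following run of game $\boldsymbol\beta$. The first $m$ pairs are deliveries. Among the remaining pairs, only reliable links deliver. From round $k$ onward, all links deliver. Every such run is admissible.

Join the two loss-free runs by a chain of $n+2k|\mathcal E|$ steps:

1. Lower $m$ from $k|\mathcal E|$ to $0$ with $\boldsymbol\beta=\boldsymbol b$.
2. Change $b_v$ to $b'_v$, one agent at a time, with $m=0$.
3. Raise $m$ to $k|\mathcal E|$ with $\boldsymbol\beta=\boldsymbol b'$.

We claim that for consecutive runs there is a hub $c$ such that the memories at time $k$ agree outside $A(c)$. Consider a step that concerns the pair $(l,e)$, with $e=(u,v)$. If $e$ is reliable, the runs coincide. Otherwise all memories agree at time $l$. At time $l+1$ they can differ only at $v$ if $e$ is silent, and only at $u$ and $v$ if $e$ is monitored. Take $c=v$ or $c=e$, respectively. If the step changes the objective of $v$, only the memory of $v$ differs at time 0, and we take $c=v$.

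In each case, only reliable links deliver from that time until time $k$, and the delivery feedback is identical in the two runs. No reliable link leaves $A(c)$. By induction on time, the agents outside $A(c)$ have equal memories in the two runs, which proves the claim.

By (E.2), each step changes $\langle\boldsymbol h,\boldsymbol x_i(k)\rangle$ by at most $2H\rho$. Therefore

$$
\|\boldsymbol x(k)-\boldsymbol b\|+\|\boldsymbol x'(k)-\boldsymbol b'\|\ge2c_0-|\langle\boldsymbol h,\boldsymbol x_i(k)-\boldsymbol x_i'(k)\rangle|\ge2c_0-2H(n+2k|\mathcal E|)\rho.\qquad∎
$$

**Proof of (i).** Sufficiency is Theorem 1. Suppose that (S) fails and that an algorithm solves the data. Then (E.1) holds with $\rho=0$ for every $k$, which contradicts convergence in one of the two games. This argument does not use $\boldsymbol x(0)\in\mathrm{ri}\,\Omega$. The second sentence of (i) follows from Lemma 1.

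**Proof of (ii).** Sufficiency is Theorem 2. Suppose that $\{v_1,\dots,v_q\}\subseteq\mathcal V_i$ lies in no audience, where $q\le d+1$. Then $q\ge2$, since $v\in A(v)$. Let $a_1,\dots,a_{q-1}$ be orthonormal in $\mathbb R^d$, and put $a_q=-\sum_{m<q}a_m$. Define

$$
X_{v_m}=\{\lambda a_m:0\le\lambda\le1\},\qquad X_v=\{0\}\text{ for all other agents},\qquad R_v=0\text{ for all }v.\tag{E.3}
$$

We have

$$
\sum_{m\le q}\lambda_ma_m=\sum_{m<q}(\lambda_m-\lambda_q)a_m,\tag{E.4}
$$

so balance forces $\lambda_1=\dots=\lambda_q$. Thus $\mathcal T_i$ is a line whose nonzero vectors have support $\{v_1,\dots,v_q\}$, and every $\mathcal T_{i,c}$ is $\{0\}$. Condition (S) fails, and the data cannot be solved by the argument for (i).

**Proof of (iii).** Let $\Omega$ be the feasible set of (E.3), and take $\boldsymbol b,\boldsymbol b',c_0,H$ from Lemma 5 for those data. For $0<r\le1$, enlarge each $X_v$ to $X_v+r\mathbb B$. The points $\boldsymbol b$ and $\boldsymbol b'$ remain feasible, so they remain the NEs of their games.

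A state of group $i$ that is feasible for the enlarged data has blocks $\lambda_ma_m+u_{v_m}$ at $v_m$ and $u_v$ elsewhere, with $\lambda_m\in[0,1]$ and $\|u_v\|\le r$. Balance and (E.4) give

$$
\Big(\sum_{m<q}(\lambda_m-\lambda_q)^2\Big)^{1/2}=\Big\|\sum_{v\in\mathcal V_i}u_v\Big\|\le n_ir.
$$

The distance from this state to the point of $\Omega_i$ with parameter $\lambda_q$ is therefore at most $n_ir+\sqrt{n_i}\,r\le2n_ir$.

Hence any algorithm solving the enlarged data satisfies the hypothesis of Lemma 5 with $\rho=2n_ir$. The right side of (E.1) is at least $c_1=c_0/2$ whenever

$$
r\le r_0=\min\Big\{1,\frac{c_0}{8Hn_in}\Big\},\qquad k\le\frac{c_2}r,\qquad c_2=\frac{c_0}{16Hn_i|\mathcal E|}.
$$

For the upper bound, Lemma 1 gives (S) for the enlarged data, with margin $r$ and $\Gamma_j=n_j$ for every group $j$. The quantity $M$ is bounded independently of $r$, and $\nu(k)\ge\lfloor k/n\rfloor$ in a loss-free run. By (7), any fixed accuracy is reached in $O(1/r)$ rounds. ∎
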